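# How Much Can Data-Driven Mirror Descent Gain over a Quadratic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned mirror descent (LMD) models a mirror potential and its conjugate by two input-convex neural networks (ICNNs), trained on a class of problems. We ask for which classes these networks can outperform a quadratic potential, that is, a fixed linear preconditioner. We first show that two nearly conjugate ICNNs can improve the stochastic mirror descent guarantee of the best quadratic by more than a polylogarithmic factor only if the solutions or the gradients are sparse in some direction. We then turn to equivariant classes. For matrix problems invariant under left and right rotations, LMD with any backward ICNN improves on the regret bound of gradient descent by at most a squared logarithm, although other mirror maps can gain a power of the dimension. Depth, weights and activations are unrestricted throughout. Our main tool is a comparison theorem: after a polylogarithmic rescaling, an ICNN is no larger at a typical Gaussian point than its mean over any non-sparse symmetric distribution with the same covariance.

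## 1 Introduction

In imaging and machine learning, one often solves many convex problems

$$\min_{x\in\mathbb R^n} f(x),\qquad f\in\mathcal F,$$

that differ only in their data. Mirror descent (MD) can exploit their common structure through its potential. On the simplex, for example, the entropy improves the Euclidean guarantee by a factor of up to $\sqrt{n/\log n}$ (Beck & Teboulle, 2003). Learning the potential is an attempt to find such gains automatically.

### 1.1 Learning the Geometry

Tan et al. (2023) introduced LMD, in which the potential and its conjugate are separate ICNNs (Amos et al., 2017). Tan et al. (2024) developed stochastic and accelerated versions, and used symmetries of the problem class to tie parameters. Their experiments include both ICNN potentials and much cheaper quadratic ones.

This suggests a question that comes before training: **on which problem classes does there exist a pair of moderately sized ICNNs that is much better than every quadratic, and which symmetries rule this out?**

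### 1.2 Existing Theory for Mirror Maps and ICNNs

With an unrestricted potential, MD is essentially minimax optimal for online linear optimization (Srebro et al., 2011; Gatmiry et al., 2025). Levy & Duchi (2019) describe geometries in which a quadratic is already optimal. These results do not restrict the complexity of the potential.

Known lower bounds for ICNNs concern particular target functions. Hertrich & Loho (2024) bound the size of maxout ICNNs by extension complexity, obtaining exact and $(1+\epsilon)$-approximate lower bounds. Hertrich & Stargalla (2026) prove exponential bounds for exact computation even when a small linear program exists. Depth bounds appear in Bakaev et al. (2025) and Bakaev & Yehudayoff (2026). To our knowledge, no earlier result limits the gain of all small ICNN potentials on all classes with given moments or symmetries.

We make the following contributions, where $S$ denotes network size.

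1. **Gaussian comparison for ICNNs.** Theorem 1 is an inequality satisfied by every ICNN. It separates ICNNs from small linear programs by a factor $n^{1/2-o(1)}$, at any depth and with any convex monotone activations.
2. **Large gains require sparsity.** Theorem 2 bounds the gain of a nearly conjugate pair over the best quadratic by a polylogarithm times two sparsity indices. Examples show that neither the sparsity factor nor the restriction on the second network can be dropped.
3. **Regret under equivariance.** Theorem 3 bounds the actual regret of LMD from below on every class with a sufficiently mixing symmetry group. For two-sided rotations of matrices, it needs no assumption on the forward network.

### 1.3 Mirror Descent and Learned Mirror Descent

Throughout, $n\ge2$, the norm $\|\cdot\|$ is Euclidean, and $c,C$ are positive absolute constants. A *tangent* of a convex function is an affine minorant that touches it. At points of nondifferentiability, $\nabla$ denotes any fixed choice of subgradient.

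**Definition 1.** An *ICNN of size $S$* is the last function in a list $h_1,\dots,h_S:\mathbb R^n\to\mathbb R$. Each $h_j$ is either affine or equal to $\sigma_j(h_a,h_b)$ with $a,b<j$, where $\sigma_j:\mathbb R^2\to\mathbb R$ is convex and nondecreasing in each argument.

A standard ICNN with $H$ neurons has size $O(H^2)$. The definition also covers quadratic skip connections and max, log-sum-exp and $\ell_p$ pooling. Affine changes of the input and positive scalings of the output preserve size. Adding an affine function increases it by at most two.

A *mirror potential* is a $C^1$ function $\psi$ that is $\alpha$-strongly convex for some norm, whose dual norm we write $\|\cdot\|_*$. Its Bregman divergence is $B_\psi$. Given a forward network $\psi$ and a backward network $\Phi$, the dual-stored LMD of Tan et al. (2024), started at the origin with step-size $t$, is

$$y_1=\nabla\psi(0),\qquad x_i=\nabla\Phi(y_i),\qquad y_{i+1}=y_i-tg_i. \tag{1}$$

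Its *forward-backward inconsistency* is $\varepsilon=\sup_x\|\nabla\Phi(\nabla\psi(x))-x\|$.

**Definition 2.** Let $X$ be a symmetric random vector with positive definite covariance $\Sigma_X$. Its *sparsity index* is

$$s_X=\sup_{u\ne0}\frac{(\mathbb E\langle X,u\rangle^2)^{1/2}}{\mathbb E|\langle X,u\rangle|}.$$

A large index means that some projection gets most of its variance from a rare event. For a random signed coordinate vector, $s_X=\sqrt n$. If all projections have kurtosis at most $\kappa$, Hölder's inequality gives $s_X\le\sqrt\kappa$.

Section 2 proves the comparison theorem. Section 3 applies it to stochastic MD, and Section 4 treats equivariant classes.

## 2 Gaussian Comparison for ICNNs

We adapt the approximation method of Razborov (1985). Each gate is replaced by a maximum of few affine functions, which is large enough at a Gaussian point and small enough at a random combination of data points.

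Fix $a_1,\dots,a_m\in\mathbb R^n$ with

$$\frac1m\sum_{i=1}^m|\langle a_i,u\rangle|\ge\|u\|\qquad\text{for all }u. \tag{2}$$

For a sufficiently large absolute constant $C_0$, set

$$L=\lceil\log(C_0Sm)\rceil,\quad N=50L^2,\quad P=e^{4N},\quad r=12\sqrt N,\quad \Lambda=14r\sqrt{2e^6N}.$$

Let $Y\sim\mathcal N(0,I)$ and $Z=\frac\Lambda m\sum_i\zeta_ia_i$, where the $\zeta_i$ are independent standard Cauchy variables.

**Lemma 1.**

1. If a finite convex function $F$ satisfies $\mathbb P(F(Z)\le R)>0.6$, then $F\le R$ on the ball $\{\|v\|\le r\}$.
2. If the gradients of affine functions $e_1,\dots,e_j$ span a parallelotope of $j$-dimensional volume $\mathsf v>0$, then
$$\mathbb P\Big(\sum_i|e_i(Z)|<6jr\Big)\le\frac{\sqrt{j!}}{(2e^6N)^{j/2}\,\mathsf v}.$$

*Proof.* Deferred to Appendix A.1. ∎

The next lemma plays the role of the sunflower lemma in Razborov's method.

**Lemma 2.** Let $F:\mathbb R^n\to\mathbb R$ be convex. Suppose that at every point it has a subgradient in a fixed union of at most $P^2+1$ linear subspaces of dimension at most two. Put $\Delta=\max_{\|v\|\le r}[F(v)+F(-v)-2F(0)]$. Then there is a maximum $\tilde F$ of at most $P$ affine functions such that

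$$\mathbb P\big(\tilde F(Y)<F(Y)-e^{-L}\Delta\big)\le16e^{-L},\qquad \mathbb P\big(\tilde F(Z)>F(Z)\big)\le4e^{-L}.$$

*Proof.* Deferred to Appendix A.2. ∎

**Proposition 1.** Assume (2). There is $K_0\le C\log^3(Sm)$ such that every ICNN $\Phi\ge0$ of size $S$ satisfies, with probability at least $0.99$,

$$\Phi(Y)\le\frac{10}{2m}\sum_{i=1}^m\big[\Phi(K_0a_i)+\Phi(-K_0a_i)\big].$$

*Proof.* Deferred to Appendix A.3. ∎

**Theorem 1.** Let $X$ be as in Definition 2, and let $\Phi$ be an ICNN of size $S$ with $\Phi\ge\Phi(0)=0$. Put $K=C\log^3(Sns_X)$. For $Y_X\sim\mathcal N(0,\Sigma_X)$, with probability at least $0.99$,

$$\Phi\Big(\frac{Y_X}{Ks_X}\Big)\le\mathbb E\,\Phi(X).$$

*Proof.* After a linear change of variables, $\Sigma_X=I$ and $Y_X=Y$. Write $s=s_X$ and draw $m=\lceil1024ns^2\rceil$ independent copies $X_i$ of $X$. Symmetrization and contraction (Ledoux & Talagrand, 1991) give

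$$\mathbb E\sup_{\|u\|\le1}\Big|\frac1m\sum_i|\langle X_i,u\rangle|-\mathbb E|\langle X,u\rangle|\Big|\le4\sqrt{n/m}\le\frac1{8s}.$$

By Markov's inequality, there is a sample for which this supremum is at most $1/(2s)$ and the average of $\Phi$ over the points $\pm X_i$ is at most $2\mathbb E\Phi(X)$. The vectors $a_i=2sX_i$ then satisfy (2).

Apply Proposition 1 to $y\mapsto\Phi(y/(2sK_0))$. With probability at least $0.99$, it gives $\Phi(Y/(2sK_0))\le20\,\mathbb E\Phi(X)$. Since $\Phi$ is convex and vanishes at zero, dividing the argument by $20$ removes the factor $20$. ∎

**Remark 1.** For norms, Theorem 1 is an analogue of the inequality of Gordon & Lewis (1974) for spaces with unconditional bases. It cannot follow from extension complexity. Let $a_1,\dots,a_m$, with $m=O(n^2)$, form a four-wise independent family of sign vectors (Alon et al., 1986), and let $X$ be uniform on $\{\pm a_i\}$. Then $\Sigma_X=I$ and $s_X\le\sqrt3$.

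The gauge of $\operatorname{conv}\{\pm a_i\}$ is the value of a small linear program. It is at most $1$ at $X$. At $Y$ it is at least $\|Y\|^2/\max_i|\langle a_i,Y\rangle|$, which is typically at least $c\sqrt{n/\log n}$. Hence every ICNN of size $S$ approximates this norm with distortion at least $c\sqrt{n/\log n}/\log^3(Sn)$. A Euclidean norm already achieves distortion $\sqrt n$.

## 3 Learned Stochastic MD

Consider a random problem instance with minimizer $X$. Suppose its stochastic gradients have the form $\omega V$, where $|\omega|\le1$ and $V$ has a fixed law. The hinge loss with feature vector $V$ is an example. We assume that $X$ and $V$ are as in Definition 2.

Average the standard stochastic MD bound over instances and optimize the constant step-size (Nemirovski et al., 2009; Tan et al., 2024, Theorem 2). The resulting error guarantee after $T$ steps is $\mathcal R(\psi)/\sqrt T$, where

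$$\mathcal R(\psi)=\Big(\tfrac2\alpha\,\mathbb EB_\psi(X,0)\;\mathbb E\|V\|_*^2\Big)^{1/2}.$$

Define

$$A=\Sigma_X^{-1/2}\big(\Sigma_X^{1/2}\Sigma_V\Sigma_X^{1/2}\big)^{1/2}\Sigma_X^{-1/2},\qquad \mathcal Q=\operatorname{tr}(A\Sigma_X).$$

Then $A\Sigma_XA=\Sigma_V$ (Olkin & Pukelsheim, 1982). The potential $\frac12\langle x,Ax\rangle$, with its own norm, has $\mathcal R=\mathcal Q$. By Cauchy–Schwarz, no quadratic does better.

**Theorem 2.** Let the mirror potential $\psi$ and the backward network $\Phi$ be ICNNs of size at most $S$, with inconsistency $\varepsilon$. Then

$$\mathcal R(\psi)\ \ge\ \frac{c\,\mathcal Q}{s_Xs_V\log^6(Sns_Xs_V)}-8\varepsilon\sqrt{\operatorname{tr}\Sigma_V}. \tag{3}$$

If $\psi\ge\psi(0)=0$, the right-hand side is also a lower bound for $\mathbb E\psi(X)+\mathbb E\psi^*(V)$.

*Proof.* Replacing $\psi$ by $B_\psi(\cdot,0)$ and translating the input of $\Phi$, we may assume $\psi\ge\psi(0)=0$. Since $\nabla\psi$ is onto, $\|\nabla\Phi-\nabla\psi^*\|\le\varepsilon$ everywhere, and $\nabla\psi^*(0)=0$. Let $\Phi_0$ be $\Phi$ minus its tangent at zero. Integration along rays gives

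$$|\Phi_0(y)-\psi^*(y)|\le2\varepsilon\|y\|.$$

Let $Y_X\sim\mathcal N(0,\Sigma_X)$ and $Y_V=AY_X$, so that $Y_V\sim\mathcal N(0,\Sigma_V)$. Put $\sigma^2=\operatorname{tr}\Sigma_V$ and $K=C\log^3(Sns_Xs_V)$.

The nonnegative quadratic form $\langle Y_X,Y_V\rangle$ has mean $\mathcal Q$ and second moment at most $3\mathcal Q^2$. By the Paley–Zygmund inequality, it is at least $\mathcal Q/10$ with probability at least $0.27$. Also, $\|Y_V\|\le3\sigma$ with probability at least $8/9$. Applying Theorem 1 twice, we find one outcome where both events hold and

$$\psi(x)\le\mathbb E\psi(X),\qquad\Phi_0(y)\le\mathbb E\Phi_0(V),\qquad\text{for }x=\frac{Y_X}{Ks_X},\ \ y=\frac{Y_V}{Ks_V}.$$

The Fenchel–Young inequality now yields

$$\frac{\mathcal Q}{10K^2s_Xs_V}\le\psi(x)+\psi^*(y)\le\mathbb E\psi(X)+\mathbb E\psi^*(V)+8\varepsilon\sigma.$$

This is the second claim. For (3), apply it to $tV$ and use $\psi^*\le\|\cdot\|_*^2/(2\alpha)$. Then divide by $t$ and optimize over $t>0$. ∎

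For isotropic data with bounded kurtosis, the gain is therefore polylogarithmic as soon as $\varepsilon$ is a small inverse-polylogarithmic fraction of $(\mathbb E\|X\|^2)^{1/2}$.

**Remark 2 (Sparsity does help).** Let $X$ be a random signed coordinate vector and let $V$ be uniform on $\{\pm1\}^n$. Then $\mathcal Q=s_X=\sqrt n$ and $s_V\le\sqrt3$. For $\tau=\max\{2,\log n\}$, the function $\frac12\|y\|_\tau^2$ and its conjugate $\psi$ are both ICNNs of size $O(n)$, and $\mathcal R(\psi)\le e\sqrt\tau$. Thus (3) is tight here up to logarithms.

**Remark 3 (Both networks matter).** Take $X$ from Remark 1 and the same $V$. Then $\mathcal Q=n$ and $s_X,s_V\le\sqrt3$. Put $\tau=\max\{2,\log m\}$ and

$$\|y\|_*=\Big(\sum_i|\langle a_i,y\rangle|^\tau\Big)^{1/\tau},\qquad\psi^*=\tfrac12\|\cdot\|_*^2.$$

The function $\psi^*$ is an ICNN of size $O(n^2)$. We have $\psi(X)\le\frac12$ and $\alpha=1/(\tau-1)$, and Khintchine's inequality gives $\mathbb E\|V\|_*^2\le e^2\tau n$. Hence $\mathcal R(\psi)\le e\tau\sqrt n$. A gain of order $\sqrt n/\log n$ is available if only the backward potential has to be an ICNN.

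## 4 Equivariant MD

Theorem 2 compares guarantees. We now bound the performance of the algorithm itself.

Let $G\subset O(n)$ be a compact group that contains $-I$ and acts irreducibly. Let $\mathcal X$ and $\mathcal G$ be $G$-invariant convex bodies of solutions and gradients. Write $R_{\mathcal X},R_{\mathcal G}$ for their Euclidean circumradii and $r_{\mathcal X},r_{\mathcal G}$ for their inradii. The worst-case regret of (1) is

$$\operatorname{Reg}_T=\sup_{x\in\mathcal X,\ g_1,\dots,g_T\in\mathcal G}\ \sum_{i=1}^T\langle g_i,x_i-x\rangle.$$

Gradient descent achieves $\operatorname{Reg}_T\le R_{\mathcal X}R_{\mathcal G}\sqrt T$.

The networks need not be equivariant. We absorb $t$ and $y_1$ into the backward network by replacing $\Phi(y)$ with $[\Phi(y_1+ty)-\Phi(y_1)]/t$. Thus $t=1$, $y_1=0$ and $\Phi(0)=0$.

**Lemma 3.** Let $T\ge4$ and $k=\lfloor\sqrt T/2\rfloor$. If $\operatorname{Reg}_T\le\rho$, then

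$$\Phi(y)\ge\langle x,y\rangle-\rho\qquad(x\in\mathcal X,\ y\in T\mathcal G), \tag{4}$$

$$\Phi(y)+\Phi(-y)\le\rho\qquad(y\in k\mathcal G). \tag{5}$$

*Proof.* For (4), take every $g_i=-y/T$. Convexity gives $\langle g_i,x_i\rangle\ge\Phi(y_i)-\Phi(y_{i+1})$, and the sum telescopes.

For (5), write $y=kg$. Use losses $\pm g$ to move the dual iterate around the cycle $0\to y\to-y\to0$. One cycle takes $4k$ steps and has total loss $\langle g,\nabla\Phi(y)-\nabla\Phi(-y)\rangle$. Perform $k$ cycles and pad with zero losses. The regret against $x=0$ is

$$\langle y,\nabla\Phi(y)\rangle+\langle-y,\nabla\Phi(-y)\rangle\ge\Phi(y)+\Phi(-y).\qquad∎$$

Let $s_G$ be the largest sparsity index of the uniform distribution on a nonzero orbit. Orbits have scalar covariance by irreducibility, and it follows that $s_G\le\sqrt n$.

**Theorem 3.** The following hold for every constant step-size and all $G$-invariant bodies $\mathcal X,\mathcal G$.

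1. If the mirror potential $\psi$ and $\Phi=\psi^*$ are ICNNs of size at most $S$, and $T\ge n^2$, then
$$\operatorname{Reg}_T\ge\frac{c\,R_{\mathcal X}R_{\mathcal G}\sqrt T}{s_G^2\log^6(Sn)}.$$
2. Let $G=O(p)\times O(q)$ act on $p\times q$ matrices by left and right multiplication, so $n=pq$. If $\Phi$ is any ICNN of size $S$, the forward map is arbitrary, and $T\ge\max\{4,\min(p,q)\}$, then
$$\operatorname{Reg}_T\ge\frac{c\,R_{\mathcal X}R_{\mathcal G}\sqrt T}{\log^2(Sn)}.$$

*Proof.* Deferred to Appendix B. ∎

**Remark 4.** The choice of group is decisive. Signed permutations have $s_G=\sqrt n$ and permit the gain in Remark 2. The real Clifford groups are also finite, but their orbits are spherical $4$-designs (Nebe et al., 2001). They have $s_G\le\sqrt3$, so part 1 leaves only a polylogarithmic gain.

For $p\times p$ matrices, let $\mathcal X$ be the nuclear norm ball and $\mathcal G$ the spectral norm ball. A Schatten norm potential has regret $O(\sqrt{T\log p})$ (Kakade et al., 2012). By part 2, for $T\ge p$, every backward ICNN of polynomial size has regret $\Omega(\sqrt{pT}/\log^2p)$.

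## 5 Conclusions

For Lipschitz convex problems, a nearly conjugate pair of moderately sized ICNNs improves substantially on the guarantee of linear preconditioning only when the solutions or gradients have a sparse projection. Permutation symmetry is compatible with such gains. Two-sided rotation symmetry is not, so learning spectral geometries efficiently requires operations outside Definition 1.

We do not claim that the powers of the logarithms are optimal. Theorem 2 uses inconsistency over the whole space, whereas training controls it only along sampled iterates. Theorem 3 concerns constant step-sizes and worst-case online losses. Gains from relative smoothness, and the non-convex experiments of Tan et al. (2024), lie outside these results.

## A Proofs in Section 2

### A.1 Proof of Lemma 1

By (2), $\langle Z,u\rangle$ is a centered Cauchy variable of scale at least $\Lambda\|u\|$.

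For part 1, suppose that the closed convex set $\{F\le R\}$ misses a point of the ball. By separation, it lies in $\{z:\langle z,u\rangle<r\}$ for some unit vector $u$. This halfspace has probability at most $\frac12+\frac r{\pi\Lambda}<0.6$, a contradiction.

For part 2, the characteristic function of $Z$ is at most $e^{-\Lambda\|u\|}$. By Fourier inversion, the density of $(e_i(Z))_{i\le j}$ is at most

$$\frac1{(2\pi)^j\mathsf v}\int_{\mathbb R^j}e^{-\Lambda\|u\|}\,du=\frac{j!\,\pi^{j/2}}{(2\pi\Lambda)^j(j/2)!\,\mathsf v}\le\frac{\sqrt{j!}}{(\sqrt{2\pi}\Lambda)^j\mathsf v}.$$

Here we used $j!\le2^j((j/2)!)^2$. The $\ell_1$ ball of radius $6jr$ has volume $(12jr)^j/j!\le(12er)^j$. Since $12e/\sqrt{2\pi}<14$, the claim follows. ∎

### A.2 Proof of Lemma 2

The proof draws on cap coverings (Bárány & Larman, 1988), Gaussian localization (Eldan, 2013), and covering by a Poisson process (cf. Li & Anantharam, 2021).

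Let $\mathcal U$ be the given union of subspaces. For each $x$, choose a tangent $\ell_x$ of $F$ at $x$ with gradient in $\mathcal U$. Ties are broken lexicographically, so all choices are measurable.

**Step 1: Adaptive measurements.** We make $N$ noisy linear measurements of $Y$. Before measurement $i$, the conditional law of $Y$ is $\mathcal N(x_i,\Gamma_i)$, starting from $x_1=0$ and $\Gamma_1=I$. Write $\|q\|_i^2=q^\top\Gamma_iq$ and define

$$E_i=\{x_i+\Gamma_i^{1/2}v:\|v\|\le r\},\qquad\ell_i=\ell_{x_i},\qquad t_i=\max_{E_i}(F-\ell_i).$$

Let $\ell_i'$ be the chosen tangent at a maximizer. Put $b_i=\ell_i'-\ell_i$ and $w_i=r\|\nabla b_i\|_i$. Then

$$0\le t_i=\max_{E_i}b_i=b_i(x_i)+w_i\le w_i,\qquad t_1\le\Delta.$$

Set $u_i=r\nabla b_i/w_i$. If $w_i=0$, take instead any $u_i$ with $\|u_i\|_i=1$. We observe $\langle u_i,Y\rangle$ plus independent standard Gaussian noise, so $\Gamma_{i+1}^{-1}=\Gamma_i^{-1}+u_iu_i^\top$.

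Let $o$ be the transcript of all observations, and put $H=\sum_iu_iu_i^\top$. Since $\|u_i\|_i=1$, each step doubles the determinant. Thus

$$\det(I+H)=2^N,\qquad d:=\operatorname{tr}(I-\Gamma_{N+1})\le N.$$

**Step 2: The chosen tangents are nearly tight at $Y$.** Consider the event

$$|\langle q-\nabla\ell_i,\,Y-x_i\rangle|\le\tfrac r2\|q-\nabla\ell_i\|_i\qquad\text{for all }q\in\mathcal U,\ i\le N. \tag{6}$$

Given the past, the vectors $q-\nabla\ell_i$ lie in $P^2+1$ fixed subspaces of dimension at most three. Since $\mathbb P(\chi_3^2>r^2/4)\le3e^{-9N}$, the event (6) fails with probability at most $6Ne^{-N}\le e^{-L}$.

Assume (6). Every chosen tangent $\ell$ satisfies $\max_{E_i}(\ell-\ell_i)\le t_i$, and therefore

$$(\ell-\ell_i)(Y)+\tfrac r2\|\nabla(\ell-\ell_i)\|_i\le t_i. \tag{7}$$

Take $\ell=\ell_Y$ in (7), and note that $b_i(Y)\ge b_i(x_i)-w_i/2=t_i-\frac32w_i$. This gives

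$$F(Y)-\ell_i(Y)\le t_i,\qquad F(Y)-\ell_i'(Y)\le\tfrac32w_i. \tag{8}$$

With $i=1$, inequality (7) also gives $\frac r2\|\nabla(\ell-\ell_1)\|\le t_1+F(Y)-\ell(Y)$. Applying this to $\ell_i$ and $\ell_i'$ yields

$$r\|\nabla b_i\|\le4t_1+5w_i. \tag{9}$$

**Step 3: One affine function per transcript.** Let $t_*=\min_it_i$, attained at $i_*$. Call $o$ *regular* if $t_*>e^{-L}\Delta$ and $\max_i\|u_i\|\le9e^L$.

If $o$ is not regular, set $\lambda_o=\ell_{i_*}$, which is a minorant of $F$. By (9), a nonregular transcript satisfying (6) must have $t_*\le e^{-L}\Delta$. In that case (8) gives $\lambda_o(Y)\ge F(Y)-e^{-L}\Delta$.

Now let $o$ be regular. For each eigenvalue $\mu$ of $H$,

$$\log(1+\mu)\le\frac\mu{1+\mu}\big(1+\log(1+\mu)\big)\le\frac{3L\mu}{1+\mu},$$

because $\mu\le81Ne^{2L}$ and $L$ is large. Summing gives $N\log2\le3Ld$, so $d\ge10L$. Moreover, $1+(e^6-1)z\ge e^{6z}$ for $z\in[0,1]$. Applying this with $z=\mu/(1+\mu)$ gives

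$$\det(I+e^6H)\ge2^Ne^{6d}.$$

For $J\subset\{1,\dots,N\}$, let $\mathsf v_J$ be the volume spanned by $(u_i)_{i\in J}$, with $\mathsf v_\emptyset=1$. Choose $J$ to maximize $(2e^6N)^{|J|}\mathsf v_J^2/|J|!$, and call the maximum $M$. By Cauchy–Binet,

$$2^Ne^{6d}\le\sum_{J'}e^{6|J'|}\mathsf v_{J'}^2\le M\sum_j\binom Nj\frac{j!}{(2N)^j}\le2M. \tag{10}$$

In particular, $J$ is nonempty. Put $\gamma_i=t_*/(|J|w_i)$ for $i\in J$. These weights sum to at most one. Define

$$\bar\ell=\Big(1-\sum_{i\in J}\gamma_i\Big)\ell_{i_*}+\sum_{i\in J}\gamma_i\frac{\ell_i+\ell_i'}2,\qquad\lambda_o=\bar\ell+3t_*.$$

Under (6), inequality (8) gives $F(Y)-\bar\ell(Y)\le t_*+\frac54\sum_{i\in J}\gamma_iw_i\le3t_*$. Hence $\lambda_o(Y)\ge F(Y)$.

**Step 4: This function rarely exceeds $F$ at $Z$.** Let $o$ be regular and put $e_i=rb_i/w_i$, so that $\nabla e_i=u_i$. Since $F\ge\max\{\ell_i,\ell_i'\}$, we have everywhere

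$$F\ge\bar\ell+\frac12\sum_{i\in J}\gamma_i|b_i|=\bar\ell+\frac{t_*}{2|J|r}\sum_{i\in J}|e_i|.$$

Thus $\lambda_o>F$ implies $\sum_{i\in J}|e_i|<6|J|r$. Lemma 1(2) and (10) give

$$\mathbb P_Z\big(\lambda_o(Z)>F(Z)\big)\le M^{-1/2}\le\sqrt2\;2^{-N/2}e^{-3d}.$$

Define $W(o)=2^{N/2}e^{2d+6L}$. For every transcript, regular or not,

$$W(o)\le e^{3N},\qquad W(o)\,\mathbb P_Z\big(\lambda_o(Z)>F(Z)\big)\le e^{-L}. \tag{11}$$

**Step 5: Few transcripts suffice.** Write $x=x_{N+1}$. Let $\phi(y,o)$ be the density of the posterior $\mathcal N(x,\Gamma_{N+1})$ with respect to $\mathcal N(0,I)$. Work in an eigenbasis of $\Gamma_{N+1}$, with eigenvalues $c_l\in(0,1]$ and coordinates $x^{(l)}$ of $x$. Gaussian integration gives

$$\mathbb E[\phi(Y,o)\mid o]=\prod_l\frac{\exp\big((x^{(l)})^2/(2-c_l)\big)}{\sqrt{c_l(2-c_l)}}\le2^{N/2}e^{\|x\|^2},$$

$$\mathbb E\big[2^{-n/2}e^{\|Y\|^2/4}\mid o\big]=\prod_l\frac{\exp\big((x^{(l)})^2/(4-2c_l)\big)}{\sqrt{2-c_l}}\ge e^{\|x\|^2/4-d/2}.$$

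The left-hand side of the second line has mean one. Two applications of Markov's inequality show that, with probability at least $1-2e^{-L}$, we have $\|x\|^2\le2d+4L$ and $\phi(Y,o)\le e^{-L}W(o)$.

Call a pair $(y,o)$ *good* if it satisfies (6) and $\phi(y,o)\le e^{-L}W(o)$. Let $\pi(y)=\mathbb P(\text{good}\mid Y=y)$. Then $\mathbb E\pi(Y)\ge1-3e^{-L}$.

Sample transcripts from a Poisson process whose intensity is $W$ times the law of $o$. The joint law of $(Y,o)$ has density $\phi$ with respect to the product of its marginals. For fixed $y$, the number of sampled transcripts that are good for $y$ is therefore Poisson with mean at least $e^L\pi(y)$. It is zero with probability at most

$$\exp\big(-e^L\pi(y)\big)\le1-\pi(y)+e^{-L}.$$

Together with (11), this gives three bounds in expectation over the sample:

- The number of transcripts is at most $e^{3N}$.
- The Gaussian measure of the points with no good transcript is at most $4e^{-L}$.
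- The $Z$-probability that some sampled $\lambda_o$ exceeds $F$ is at most $e^{-L}$.

By Markov's inequality, some sample meets all three bounds up to a factor four. Let $\tilde F$ be the maximum of its functions $\lambda_o$. Step 3 and the inequality $4e^{3N}\le P$ complete the proof. ∎

### A.3 Proof of Proposition 1

**Averaging operators.** Truncating the Cauchy variables at $100m$ and applying Markov's inequality shows that

$$\Omega_0=\Big\{\frac1m\sum_i|\zeta_i|\le C_1\log m\Big\}$$

has probability at least $0.9$ for an absolute constant $C_1$. Set $K_0=2C_1\Lambda\log m=O(L^2\log m)$. Let $\mathcal V$ be the list of the $2m$ points $\pm K_0a_i$.

On $\Omega_0$, give the point $\operatorname{sign}(\zeta_i)K_0a_i$ weight $\Lambda|\zeta_i|/(mK_0)$. These weights sum to at most $\frac12$. Spread the remaining mass uniformly over $\mathcal V$. The result is a probability measure on $\mathcal V$ with barycenter $Z$ and all weights at least $1/(4m)$.

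Write $Qh$ for the mean of $h$ under this measure, and put

$$A_jh=\Big(1-\frac jS\Big)h(Z)+\frac jS\,Qh.$$

Each $A_j$ is an expectation under a measure on $\operatorname{conv}\mathcal V$ with barycenter $Z$. For convex $h$, the value $A_jh$ is nondecreasing in $j$.

**Induction over gates.** We construct functions $\tilde h_j$, each a maximum of at most $P$ affine functions, with two properties:

- With probability at least $1-16je^{-L}$, we have $\tilde h_i(Y)\ge h_i(Y)$ for all $i\le j$.
- On an event $\Omega_j\subset\Omega_0$ of probability at least $0.9-4je^{-L}$, we have $\tilde h_i(Z)\le A_ih_i$ for all $i\le j$.

For an affine gate, take $\tilde h_j=h_j$. Otherwise, let $\ell_0$ be a tangent of $h_j=\sigma_j(h_a,h_b)$ at zero, and define

$$F=\max\{\ell_0,\ \sigma_j(\tilde h_a,\tilde h_b)\},\qquad R=\max_{\mathcal V}(h_j-\ell_0).$$

At every point, $F$ has a subgradient that equals $\nabla\ell_0$ or lies in the span of one slope of $\tilde h_a$ and one slope of $\tilde h_b$. So Lemma 2 applies to $F$.

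On $\Omega_{j-1}$, monotonicity of $\sigma_j$ and Jensen's inequality give

$$F(Z)\le A_{j-1}h_j\le\ell_0(Z)+R.$$

By Lemma 1(1), $0\le F-\ell_0\le R$ on the ball of radius $r$. Hence $\Delta\le2R$. Set $\tilde h_j=\tilde F+2e^{-L}R$. The first property follows from Lemma 2 and monotonicity of $\sigma_j$.

For the second property, let $v\in\mathcal V$ attain $R$, and let $\ell$ be a tangent of $h_j$ at $Z$. Then

$$R\le h_j(v)+h_j(-v)-2h_j(0)\le(h_j-\ell)(v)+(h_j-\ell)(-v)\le4m\big(Qh_j-h_j(Z)\big).$$

Since $8me^{-L}\le1/S$, it follows that $2e^{-L}R\le A_jh_j-A_{j-1}h_j$. Removing the event $\tilde F(Z)>F(Z)$ from $\Omega_{j-1}$ completes the induction.

**The output gate.** Let $\bar\Phi$ be the uniform average of $\Phi$ over $\mathcal V$. The law of $(\zeta_i)$ and the event $\Omega_0$ are invariant under signed permutations, so $\mathbb E[\mathbf 1_{\Omega_0}Q\Phi]\le\bar\Phi$. As $\Phi\ge0$, Markov's inequality gives

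$$\tilde h_S(Z)\le Q\Phi\le10\bar\Phi$$

with probability at least $0.8-4Se^{-L}>0.6$.

By Lemma 1(1), every affine piece $\ell$ of $\tilde h_S$ satisfies $\ell(0)+r\|\nabla\ell\|\le10\bar\Phi$. A Gaussian union bound now yields

$$\mathbb P\big(\Phi(Y)>10\bar\Phi\big)\le16Se^{-L}+Pe^{-r^2/2}\le0.01.\qquad∎$$

## B Proofs in Section 4

### B.1 Proof of Theorem 3(1)

After the normalization in Section 4, $\Phi$ and $\psi:=\Phi^*$ are nonnegative ICNNs of size at most $S+2$ that vanish at zero. Put $\rho=\operatorname{Reg}_T$.

By irreducibility, the John ellipsoids of $\mathcal X$ and $\mathcal G$ are balls. Hence $R_{\mathcal X}\le\sqrt n\,r_{\mathcal X}$ and $R_{\mathcal G}\le\sqrt n\,r_{\mathcal G}$. Since $T\ge n^2$, we may assume $2\rho\le r_{\mathcal X}r_{\mathcal G}T$, as otherwise the claim already holds.

Fix $x\in\mathcal X$. For $y$ on the boundary of $T\mathcal G$, we have $h:=\max_{x'\in\mathcal X}\langle x',y\rangle\ge2\rho$. Inequality (4) then gives

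$$\langle x/2,y\rangle-\Phi(y)\le\rho-h/2\le0.$$

This concave function of $y$ vanishes at zero, so it is nonpositive outside $T\mathcal G$. Inside, it is at most $\rho$ by (4). Thus $\psi\le\rho$ on $\mathcal X/2$. Also, $\Phi\le\rho$ on $k\mathcal G$ by (5).

Let $X$ be uniform on an orbit of radius $R_{\mathcal X}/2$ in $\mathcal X/2$, and let $V$ be uniform on an orbit of radius $kR_{\mathcal G}$ in $k\mathcal G$. Then $\mathcal Q=kR_{\mathcal X}R_{\mathcal G}/2$ and $\mathbb E\psi(X)+\mathbb E\psi^*(V)\le2\rho$. The second claim of Theorem 2, with $\varepsilon=0$ and $k\ge\sqrt T/4$, finishes the proof. ∎

### B.2 Proof of Theorem 3(2)

We combine a factorization of the Bregman divergence, in the spirit of Yannakakis (1991), with a moment method. Fawzi (2021) and Song & Parrilo (2023) used this method for approximations of the positive semidefinite cone.

**Moments of orbits.** Let $\|A\|=1$ and $\xi=\sqrt n\,UAU'^\top$, where $U,U'$ are independent Haar orthogonal matrices. The vector $\xi$ is centered and has identity covariance. We claim that

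$$\|\langle\xi,B\rangle\|_{L^\tau}\le3\tau\|B\|\qquad(\tau\ge2). \tag{12}$$

Following Marcus & Pisier (1981), write a standard Gaussian $p\times p$ matrix in polar form $\mathsf G=U|\mathsf G|$. We have $\mathbb E\operatorname{tr}|\mathsf G|^2=p^2$ and $\mathbb E\operatorname{tr}|\mathsf G|^4\le3p^3$. Hölder's inequality therefore gives $\mathbb E[\mathsf G\mid U]=\gamma_pU$ with $\gamma_p\ge\sqrt{p/3}$. Treat $U'$ in the same way.

By Jensen's inequality, the left-hand side of (12) is at most $3\|\langle\mathsf GA\mathsf G'^\top,B\rangle\|_{L^\tau}$. This Gaussian polynomial has degree two and $L^2$ norm $\|B\|$, so hypercontractivity proves (12).

For any random variable $a\in[0,1]$, Hölder's inequality and (12) give

$$\|\mathbb E[a\xi]\|\le3\tau(\mathbb Ea)^{1-1/\tau}\le3e\tau\,(\mathbb Ea+e^{-\tau}). \tag{13}$$

**Reduction to a smooth network.** Take any $\rho>\operatorname{Reg}_T$. Mollifying the gates preserves convexity and monotonicity, and changes $\Phi$ arbitrarily little on compact sets. We may therefore assume that all gates are $C^1$, that $\Phi(0)=0$, and that (4) and (5) hold.

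John's theorem, applied to the diagonal section of $\mathcal G$, gives $R_{\mathcal G}\le\sqrt{\min(p,q)}\,r_{\mathcal G}\le\sqrt T\,r_{\mathcal G}$. So we may also assume $\rho<R_{\mathcal X}r_{\mathcal G}T/2$, as otherwise the claimed bound holds for $\rho$.

For $x\in\mathcal X$, let $y_x$ maximize

$$\langle x,y\rangle-\Phi(y)-\tfrac12R_{\mathcal X}\|y\|\qquad\text{over }\|y\|\le r_{\mathcal G}T.$$

Comparison with $y=0$ and (4) give $\frac12R_{\mathcal X}\|y_x\|\le\rho$, so $y_x$ is interior. For $w_x=\nabla\Phi(y_x)$, the optimality condition yields

$$\|w_x-x\|\le R_{\mathcal X}/2,\qquad\Phi^*(w_x)\le\langle x,y_x\rangle-\Phi(y_x)\le\rho.$$

For $y\in k\mathcal G$, define

$$D(y,x)=B_\Phi(y,y_x)=\Phi(y)+\Phi^*(w_x)-\langle w_x,y\rangle\ge0.$$

By (5), $D(y,x)+D(-y,x)\le3\rho$. Hence $0\le D\le3\rho$.

**A large correlation.** Let $\mathbf x$ be uniform on an orbit of radius $R_{\mathcal X}$ in $\mathcal X$. Independently, let $\mathbf y$ be uniform on an orbit of radius $kR_{\mathcal G}$ in $k\mathcal G$. Rescale them to vectors $\xi,\xi'$ of length $\sqrt n$, and put $\kappa=\langle\xi,\xi'\rangle$. Terms depending on only one variable are orthogonal to $\kappa$, so

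$$\mathbb E[D(\mathbf y,\mathbf x)\,\kappa]=-\frac{kR_{\mathcal G}}{R_{\mathcal X}}\,\mathbb E\langle w_{\mathbf x},\mathbf x\rangle\le-\tfrac12kR_{\mathcal X}R_{\mathcal G}. \tag{14}$$

**The gates allow only a small correlation.** For $h_j=\sigma_j(h_a,h_b)$, the chain rule writes $B_{h_j}(y,y_x)$ as a sum of two parts. One is the Bregman divergence of $\sigma_j$ at the corresponding gate inputs. The other is a nonnegative combination of $B_{h_a}(y,y_x)$ and $B_{h_b}(y,y_x)$, with coefficients depending only on $x$.

Iterating, and noting that affine gates have zero divergence, gives $D=\sum_jD_j$ with $D_j\ge0$. For fixed $x$, the function $D_j(\cdot,x)$ lies in the span of $1,h_a,h_b,h_j$. Thus $D_j$ has rank at most four.

Put $\eta=1/(Sn)$. The functions $D_j(y,\cdot)/(3\rho)$ lie in the supremum-norm unit ball of a space of dimension at most four. At most $(3/\eta)^4$ of them form an $\eta$-net for the family. Therefore $D_j/(3\rho)$ is uniformly within $\eta$ of a sum of at most $(3/\eta)^4$ products $a(y)b(x)$, with $a,b\in[0,1]$.

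By (13), each product satisfies

$$|\mathbb E[ab\kappa]|\le9e^2\tau^2\big(\mathbb Ea\,\mathbb Eb+3e^{-\tau}\big).$$

Sum over products and gates, using $|\kappa|\le n$ and $\sum_j\mathbb ED_j\le3\rho$. This gives

$$|\mathbb E[D\kappa]|\le3\rho\Big[Sn\eta+9e^2\tau^2\big(1+S\eta+3S(3/\eta)^4e^{-\tau}\big)\Big].$$

With $\tau=C\log(Sn)$, the right-hand side is at most $C\rho\log^2(Sn)$. Compare this with (14), use $k\ge\sqrt T/4$, and let $\rho$ decrease to $\operatorname{Reg}_T$. ∎
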